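# Local SGD without Consensus Error: A Short Proof of the Heterogeneous Strongly Convex Rates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In federated learning, communication is usually scarcer than computation. **Local SGD** responds by letting each of $M$ machines take $K$ stochastic gradient steps on its own objective before the models are averaged, for $R$ rounds in total. A basic theoretical question is whether these local steps still pay off when the objectives differ.

The central upper bound in Patel's thesis [1, Theorem 5] (see also [2]) says that they do. For $\mu$-strongly convex, $H$-smooth objectives with $\kappa=H/\mu$, a suitable step-size, and $R=\tilde\Omega(H\tau/\mu^2)$, it states that

$$
\mathbb E\|\bar x_R-x^\star\|^2=\tilde{\mathcal O}\Big(e^{-KR/2\kappa}B^2+\frac{\sigma_2^2}{\mu^2MKR}+\frac{H^4\zeta_\star^2}{\mu^4R^2}+\frac{H^2\sigma_2^2}{\mu^4KR^2}+\frac{\tau^2H^2\phi_\star^2}{\mu^4R^2}+\frac{H^2\tau^2\sigma_2^2}{\mu^6KR^3}\Big).\tag{1}
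$$

Here $\zeta_\star$ and $\phi_\star$ measure distances between optima, and $\tau$ measures distances between Hessians (see Section 2). The first term decays with $KR$, while its counterpart for mini-batch SGD decays only with $R$. The thesis refines (1) for quadratics (Theorem 7). Its most general version (Theorem 9) includes third-order smoothness and the fourth moment of the error.

These results are proved by tracking the *consensus error*, the disagreement between machines. The consensus error and the optimization error bound each other. This leads to two coupled recursions for (1), four for Theorem 9, and a lower bound on $R$ to close them.

We give a proof that never compares two machines' iterates. Each machine is compared with a deterministic path, its *anchor*, and the anchors average exactly to $x^\star$.

### 1.1 Contributions of this Paper

- **A short proof.** One lemma about SGD on a single machine, followed by averaging, gives our Theorem 1. Tuning the step-size then yields (1).
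- **One argument for the four iterate bounds.** Theorem 1 also yields Theorems 7 and 10 of [1]. A fourth-moment calculation added afterwards yields Theorem 9.
- **Stronger conclusions.** The condition on $R$ and the last two terms of (1) can be deleted. Our third-order bound also reduces to the quadratic one when the Hessians are constant, a property that the thesis notes is missing from its Theorem 9.

### 1.2 Outline and Relevant References

Section 2 fixes the setting, Section 3 contains the main argument, and Section 4 derives the rates. The fourth-moment calculation is in Appendix A. No result from the papers below is used as a black box.

The recent extension of the thesis to general convex objectives [3] also works through consensus error and a self-bounding recursion. The closest predecessors of our argument instead treat a whole round as a contraction, a viewpoint developed in [4].

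- Wang et al. [5] split the error of a round into variance, iterate bias, and average drift at the optimum. We follow them in separating the mean from the variance. Their Theorem 2 is proved through pseudo-gradients and keeps the drift as a parameter. It requires an outer step-size of at most $1/4$, which excludes plain averaging.
- Mangold et al. [6] use the algorithm's fixed point to prove essentially the noiseless, $Q=\infty$ case of our Theorem 1, for $\eta\mu K\le1$. They also show that the Hessian differences at $x^\star$ govern the leading heterogeneity bias. Their stochastic analysis uses stationary distributions and assumes that each sampled loss is convex and smooth.

Comparing iterates with moving points built from the gradients at the optimum is an idea of Mishchenko, Khaled and Richtárik [7, 8], who introduced it for random reshuffling. Our anchors add a common Hessian to those points. They use the fact that linear dynamics commute with averaging, as in [9]. Our estimate of the noise-induced bias is the iterate-bias estimate of Glasgow, Yuan and Ma [10]. The function-value gap in the proof of Proposition 1 is the heterogeneity measure of Li et al. [11], and the step-size tuning is standard [12].

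What we add is the direct comparison of each machine's mean with such an anchor, and the observation that this comparison and Proposition 1 suffice for the four theorems of [1].

## 2 Formal Setting and a Preliminary Observation

We minimize $F=\frac1M\sum_{m\in[M]}F_m$ over $\mathbb R^d$ under the assumptions of [1]. Norms are Euclidean for vectors and spectral for matrices. We write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$.

**Assumption 1 (Regularity).** Each $F_m$ is twice differentiable, with $\mu I\preceq\nabla^2F_m\preceq HI$ for some $\mu>0$. The minimizer $x^\star$ of $F$ satisfies $\|x^\star\|\le B$, where $B>0$.

**Assumption 2 (Stochastic Gradients).** Every query uses a fresh independent sample. At a point $x$, machine $m$ receives $\nabla F_m(x)-\xi$, where $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\|\xi\|^2\mid x]\le\sigma_{2,m}^2$. For statements about fourth moments, we also assume $\mathbb E[\|\xi\|^4\mid x]\le\sigma_{4,m}^4$. We set $\sigma_p^p=\frac1M\sum_m\sigma_{p,m}^p$.

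Local SGD starts at $\bar x_0=0$. Given $\bar x_r$, every machine runs $K$ steps of SGD from $\bar x_r$ with step-size $\eta$, and $\bar x_{r+1}$ is the average of the $M$ endpoints.

Let $x_m^\star$ minimize $F_m$. The heterogeneity parameters of [1] are

$$
\zeta_\star^4=\frac1{M^2}\sum_{m,n}\|x_m^\star-x_n^\star\|^4,\qquad \phi_\star^4=\frac1M\sum_m\|x_m^\star-x^\star\|^4,\qquad \tau\ge\sup_{m,n,x}\|\nabla^2F_m(x)-\nabla^2F_n(x)\|.
$$

Let $Q$ be a common Lipschitz constant of the Hessians $\nabla^2F_m$. We allow $Q=\infty$, in which case every expression containing $Q$ is read as $+\infty$.

Our analysis sees first-order heterogeneity only through

$$
G_m:=\|\nabla F_m(x^\star)\|,\qquad G^2:=\frac1M\sum_mG_m^2 .
$$

**Proposition 1 (Gradients at the Optimum).** $G\le H\zeta_\star$.

*Proof.* A gradient step with step-size $1/H$ from $x^\star$ decreases $F_m$ by at least $G_m^2/2H$. Hence $G_m^2\le2H(F_m(x^\star)-F_m(x_m^\star))$. Average over $m$ and use $F(x^\star)\le\frac1M\sum_nF(x_n^\star)$. Smoothness and Jensen's inequality then give

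$$
G^2\le\frac{2H}{M^2}\sum_{m,n}\big(F_m(x_n^\star)-F_m(x_m^\star)\big)\le\frac{H^2}{M^2}\sum_{m,n}\|x_n^\star-x_m^\star\|^2\le H^2\zeta_\star^2.\qquad\blacksquare
$$

## 3 Local SGD Analysis using Anchors

Fix $0<\eta\le1/H$, and write $q=1-\eta\mu$ and $\rho=q^K$. The gradient step $\Phi_m(x)=x-\eta\nabla F_m(x)$ is $q$-Lipschitz, because its Jacobian is symmetric with spectrum in $[0,q]$. Every recursion we meet is scalar and is solved by the same rule: for $\lambda\in[0,1)$,

$$
s_{k+1}\le\lambda s_k+(1-\lambda)c\ \text{ for all }k<n\quad\Longrightarrow\quad s_n\le\lambda^ns_0+(1-\lambda^n)c.\tag{2}
$$

### 3.1 Constructing the Anchors

Let $A=\nabla^2F(x^\star)$. The anchor of machine $m$ is gradient descent, started at $x^\star$, on a quadratic model of $F_m$ with Hessian $A$:

$$
y_0^m=x^\star,\qquad y_{k+1}^m=y_k^m-\eta\big(\nabla F_m(x^\star)+A(y_k^m-x^\star)\big).
$$

All machines share $A$, we have $\sum_m\nabla F_m(x^\star)=0$, and $\|I-\eta A\|\le1$. Induction on $k$ therefore gives

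$$
\frac1M\sum_my_k^m=x^\star\qquad\text{and}\qquad\|y_k^m-x^\star\|\le\eta kG_m.\tag{3}
$$

### 3.2 One Round on One Machine

The bias has one part due to noise and one due to heterogeneity. For $s,g\ge0$, define

$$
\psi(s,g):=\frac1\mu\min\Big\{H\eta\sqrt K\,s,\ \frac Q2\eta^2Ks^2\Big\}+\frac1\mu\min\Big\{H\eta Kg,\ \tau\eta Kg+\frac Q2\eta^2K^2g^2\Big\}.
$$

To prove (1), only the first entry of each minimum is needed.

**Lemma 1 (SGD Follows its Anchor).** Let $X_0,\dots,X_K$ be the SGD iterates on machine $m$, started at a fixed point $X_0=x$. Then

$$
\operatorname{Var}(X_K)\le(1-\rho)\frac{\eta\sigma_{2,m}^2}{\mu},\qquad\|\mathbb EX_K-y_K^m\|\le\rho\|x-x^\star\|+(1-\rho)\,\psi(\sigma_{2,m},G_m).
$$

*Proof.* **Variance.** Write $X_{k+1}=\Phi_m(X_k)+\eta\xi_k$, and let $p_k=\Phi_m^k(x)$ be the noiseless iterates. The noise is conditionally centered, so

$$
\mathbb E\|X_{k+1}-p_{k+1}\|^2\le q\,\mathbb E\|X_k-p_k\|^2+\eta^2\sigma_{2,m}^2.
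$$

By (2) and $1-q^k\le k\eta\mu$,

$$
\operatorname{Var}(X_k)\le\mathbb E\|X_k-p_k\|^2\le(1-q^k)\frac{\eta\sigma_{2,m}^2}{\mu}\le\eta^2k\sigma_{2,m}^2.\tag{4}
$$

**Mean.** Put $a_k=\mathbb EX_k$ and $y_k=y_k^m$. Subtracting their updates gives

$$
a_{k+1}-y_{k+1}=\Phi_m(a_k)-\Phi_m(y_k)-\eta(n_k+h_k),
$$

where

$$
n_k=\mathbb E\nabla F_m(X_k)-\nabla F_m(a_k),\qquad h_k=\nabla F_m(y_k)-\nabla F_m(x^\star)-A(y_k-x^\star).
$$

These two remainders satisfy

$$
\|n_k\|\le\min\Big\{H\sqrt{\operatorname{Var}(X_k)},\ \frac Q2\operatorname{Var}(X_k)\Big\},
$$

$$
\|h_k\|\le\min\Big\{H\|y_k-x^\star\|,\ \tau\|y_k-x^\star\|+\frac Q2\|y_k-x^\star\|^2\Big\}.
$$

The first entries hold because $\|\nabla^2F_m\|\le H$ and $\|\nabla^2F_m-A\|\le H$ everywhere. For the second entries, expand $\nabla F_m$ to first order at $a_k$ and at $x^\star$, respectively. In $n_k$, the linear term $\nabla^2F_m(a_k)(X_k-a_k)$ has mean zero. In $h_k$, the linear term has coefficient $\nabla^2F_m(x^\star)-A$, whose norm is at most $\tau$.

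Inserting (3) and (4), and using $\eta\mu=1-q$, we obtain for all $k<K$

$$
\|a_{k+1}-y_{k+1}\|\le q\|a_k-y_k\|+(1-q)\,\psi(\sigma_{2,m},G_m).
$$

Now apply (2). $\blacksquare$

### 3.3 Averaging over the Machines

**Theorem 1 (Iterate Error).** Under Assumptions 1 and 2, for all $K,R\ge1$ and $0<\eta\le1/H$,

$$
\mathbb E\|\bar x_R-x^\star\|^2\le(1-\eta\mu)^{KR}B^2+v+b^2,\qquad\text{where }\ v:=\frac{\eta\sigma_2^2}{\mu M},\quad b:=\psi(\sigma_2,G).
$$

*Proof.* Let $\mathbb E_r$ and $\operatorname{Var}_r$ denote conditioning on the first $r$ rounds. Under this conditioning, the $M$ endpoints of the next round are independent, and Lemma 1 applies to each with $x=\bar x_r$. The anchors average to $x^\star$ by (3). An average of minima is at most the minimum of the averages, so Cauchy–Schwarz gives $\frac1M\sum_m\psi(\sigma_{2,m},G_m)\le b$. Therefore

$$
\|\mathbb E_r\bar x_{r+1}-x^\star\|\le\rho\|\bar x_r-x^\star\|+(1-\rho)b,\qquad\operatorname{Var}_r(\bar x_{r+1})\le(1-\rho)v.\tag{5}
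$$

Square the first inequality, use convexity of $t\mapsto t^2$, and add the second:

$$
\mathbb E_r\|\bar x_{r+1}-x^\star\|^2\le\rho\|\bar x_r-x^\star\|^2+(1-\rho)(v+b^2).
$$

Take expectations and apply (2). $\blacksquare$

**Remark 1 (Why Nothing is Coupled).** The consensus error grows with $\tau\|\bar x_r-x^\star\|$, so bounding it feeds the optimization error back into itself. Our bounds on $n_k$ and $h_k$ do not depend on $\bar x_r$. The starting point of a round enters only through the contraction, which is why no condition on $R$ arises.

## 4 Fourth Moments and Convergence Rates

The inequalities (5) also control the fourth moment, once the fourth moment of one round's fluctuation is bounded. Appendix A does this and proves the following.

**Theorem 2 (Fourth Moment of the Iterate Error).** In the setting of Theorem 1, with $w:=\eta^3\sigma_4^4/(\mu M^3)$,

$$
\mathbb E\|\bar x_R-x^\star\|^4\le(1-\eta\mu)^{KR}B^4+8vB^2+1200\big((v+b^2)^2+w\big).
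$$

It remains to choose $\eta$. Define

$$
\epsilon_H:=\frac{\sigma_2^2}{\mu^2MKR}+\frac{H^4\zeta_\star^2}{\mu^4R^2}+\frac{H^2\sigma_2^2}{\mu^4KR^2},
$$

$$
\epsilon_Q:=\frac{\sigma_2^2}{\mu^2MKR}+\frac{\tau^2H^2\zeta_\star^2}{\mu^4R^2}+\frac{Q^2H^4\zeta_\star^4}{\mu^6R^4}+\frac{Q^2\sigma_2^4}{\mu^6K^2R^4}.
$$

**Theorem 3 (Tuned Rates).** Under Assumptions 1 and 2, let $K,R\ge1$. Take any $\epsilon>0$ with $\epsilon\ge\min\{\epsilon_H,\epsilon_Q\}$, and put $L=\max\{1,\ln(B^2/\epsilon)\}$.

(i) With $\eta=\min\{1/H,\ L/(\mu KR)\}$,

$$
\mathbb E\|\bar x_R-x^\star\|^2\le e^{-KR/\kappa}B^2+4L^4\epsilon.
$$

(ii) With a suitable step-size, which is the one in (i) when $\epsilon\le B^2$, and a numerical constant $c$,

$$
\mathbb E\|\bar x_R-x^\star\|^2+\frac{\mathbb E\|\bar x_R-x^\star\|^4}{B^2}\le2e^{-KR/\kappa}B^2+cL^8\Big(\epsilon+\frac{\sigma_4^4}{\mu^4M^3K^3R^3B^2}\Big).
$$

*Proof.* Evaluate the expression $v+b^2$ at $\eta_0=1/(\mu KR)$ and use Proposition 1. Keeping the first entries of the minima in $\psi$ bounds it by $2\epsilon_H$. Keeping the second entries bounds it by $3\epsilon_Q$.

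This expression is nondecreasing in $\eta$, and multiplying $\eta$ by $L\ge1$ multiplies it by at most $L^4$. The step-size in (i) therefore gives

$$
v+b^2\le3L^4\epsilon,\qquad w\le\frac{L^3\sigma_4^4}{\mu^4M^3K^3R^3},\qquad(1-\eta\mu)^{KR}B^2\le e^{-KR/\kappa}B^2+\epsilon.
$$

Theorem 1 now gives (i). If $\epsilon\le B^2$, then $(v+b^2)^2/B^2\le9L^8\epsilon$, and Theorem 2 gives (ii). If $\epsilon>B^2$, choose $\eta\in(0,1/H]$ so small that $v+b^2\le B^2$ and $w\le B^4$. Theorems 1 and 2 then bound the left side of (ii) by a constant times $B^2$, and $B^2<\epsilon$. $\blacksquare$

We now recover the four statements of [1]. There, $\tilde{\mathcal O}$ hides constants and logarithmic factors, including powers of $\ln(B^2/\epsilon)$. In each case we take $\epsilon$ to be a constant multiple of the sum of the non-exponential terms in the claimed bound. If that sum is zero, we let $\epsilon\downarrow0$.

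**Remark 2 (The Main Bound: Theorem 5 of [1]).** The three terms of $\epsilon_H$ are the second, third and fourth terms of (1). So part (i) proves (1), for every $R$ and without its last two terms. In particular, this guarantee needs no restriction on second-order heterogeneity. This is consistent with the lower bounds in [1, Theorems 1 and 3], whose hard instances give the machines singular Hessians.

**Remark 3 (The Most General Bound: Theorem 9 of [1]).** Let $\kappa'=2+4Q^2B^2/\mu^2+6\kappa^4$. For $R=\tilde\Omega(\tau\sqrt{\kappa'}/\mu)$, that theorem bounds the left side of (ii) by

$$
\tilde{\mathcal O}\Big(e^{-KR/\kappa}B^2+\frac{\sigma_2^2}{\mu^2MKR}+\frac{\sigma_4^4}{\mu^4M^2K^3R^3B^2}+\kappa'\Big(\frac{H^2\zeta_\star^2}{\mu^2R^2}+\frac{\sigma_2^2\ln K}{\mu^2KR^2}+S\Big)\Big),
$$

where $S$ is a sum of ten further nonnegative terms. For $K\ge2$, part (ii) with $\epsilon_H$ proves this for every $R$, with $S$ deleted and $\kappa'$ replaced by the smaller $\kappa^2$.

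For $K=1$, the factor $\ln K$ vanishes, but so does our bias. Only $k=0$ occurs in Lemma 1, and $n_0=h_0=0$. Theorems 1 and 2 then hold with $b=0$, and Theorem 3 needs only $\epsilon\ge\sigma_2^2/(\mu^2MR)$.

**Remark 4 (Quadratics: Theorem 7 of [1]).** For $Q=0$, part (i) with $\epsilon_Q$ gives

$$
\mathbb E\|\bar x_R-x^\star\|^2=\tilde{\mathcal O}\Big(e^{-KR/\kappa}B^2+\frac{\sigma_2^2}{\mu^2MKR}+\frac{\tau^2H^2\zeta_\star^2}{\mu^4R^2}\Big).
$$

This keeps three of that theorem's six terms and drops its condition $R=\tilde\Omega(\tau^2/\mu^2)$. If also $\tau=0$, the error tends to zero as $K\to\infty$ with a single round of communication.

**Remark 5 (Uniform Heterogeneity: Theorem 10 of [1]).** That theorem assumes $\|\nabla F_m(x)-\nabla F_n(x)\|\le H\zeta$ for all $m,n,x$. Taking $x=x^\star$ and averaging over $n$ gives $G\le H\zeta$. Using this in place of Proposition 1 proves part (i) with $\zeta$ in place of $\zeta_\star$. Each term of the resulting $\epsilon_Q$ appears in that theorem, and its exponential term is $e^{-KR/2\kappa}B^2$, so it follows as well.

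## 5 Conclusion

When every machine's objective is strongly convex, the iterate guarantees in Chapter 5 of [1] follow from three facts: gradient steps contract, independent variances add, and the anchors average to the optimum. Second-order heterogeneity and third-order smoothness only sharpen two Taylor remainders, and the former is used only at $x^\star$.

**Outlook and Open Problems.** We have not treated the separate function-value guarantees for weighted averages in [1, Theorems 6, 8, 11 and 12]. Smoothness converts our iterate bounds into function-value bounds, but with a worse dependence on $\kappa$. It would be interesting to know whether anchors can recover those guarantees, or the general convex rates of [3], where no strict contraction is available.

## Appendix A Additional Details for Section 4

We prove Theorem 2. If $U,V$ have finite fourth moments and $\mathbb E[V\mid U]=0$, we have the standard inequality

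$$
\mathbb E\|U+V\|^4\le\mathbb E\|U\|^4+8\,\mathbb E\big[\|U\|^2\|V\|^2\big]+3\,\mathbb E\|V\|^4.\tag{6}
$$

To see it, write $\|U+V\|^2=\|U\|^2+Z$ with $Z=2\langle U,V\rangle+\|V\|^2$, and square. The cross term satisfies $\mathbb E[\|U\|^2Z]=\mathbb E[\|U\|^2\|V\|^2]$. The inequality $(s+t)^2\le\frac32s^2+3t^2$ gives $Z^2\le6\|U\|^2\|V\|^2+3\|V\|^4$.

We apply (6) across local steps, then machines, then rounds. The first two applications are conditional on the start of a round.

**Across local steps.** In the notation of Lemma 1, let $D_k=\mathbb E\|X_k-p_k\|^4$. Apply (6) with $U=\Phi_m(X_k)-\Phi_m(p_k)$ and $V=\eta\xi_k$, and use (4):

$$
D_{k+1}\le qD_k+(1-q)\Big(\frac{8\eta^2\sigma_{2,m}^4}{\mu^2}+\frac{3\eta^3\sigma_{4,m}^4}{\mu}\Big),\qquad D_0=0.
$$

Let $N_m=(X_K-\mathbb EX_K)/M$. Centering at most doubles an $L^4$ norm, so $\mathbb E\|N_m\|^4\le16D_K/M^4$. By (2) and $\sum_m\sigma_{2,m}^4\le M^2\sigma_2^4$,

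$$
\sum_m\mathbb E\|N_m\|^4\le16(1-\rho)(8v^2+3w).
$$

**Across machines.** The fluctuation $N=\bar x_{r+1}-\mathbb E_r\bar x_{r+1}$ equals $\sum_mN_m$. The summands are conditionally independent and centered, and $\sum_m\mathbb E_r\|N_m\|^2\le(1-\rho)v$ by Lemma 1. Adding them one at a time with (6) gives

$$
\mathbb E_r\|N\|^4\le4\Big(\sum_m\mathbb E_r\|N_m\|^2\Big)^2+3\sum_m\mathbb E_r\|N_m\|^4\le(1-\rho)(388v^2+144w).
$$

**Across rounds.** Take $U=\mathbb E_r\bar x_{r+1}-x^\star$ and $V=N$. By (5) and convexity,

$$
\|U\|^4\le\rho\|\bar x_r-x^\star\|^4+(1-\rho)b^4,\qquad\mathbb E_r\|N\|^2\le(1-\rho)v.
$$

By Jensen's inequality and Theorem 1, $\mathbb E\|U\|^2\le B^2+v+b^2$. Hence (6) gives

$$
\mathbb E\|\bar x_{r+1}-x^\star\|^4\le\rho\,\mathbb E\|\bar x_r-x^\star\|^4+(1-\rho)\Big[b^4+8v(B^2+v+b^2)+1164v^2+432w\Big].
$$

The bracket is at most $8vB^2+1200\big((v+b^2)^2+w\big)$, and (2) completes the proof. $\blacksquare$
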